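# MINIMAX LINEAR FRACTIONAL PROGRAMS SIMULATE CIRCUITS OF DEPTH NEARLY Δ/δ

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence rates of Dinkelbach-type and dual bundle methods for generalized fractional programs (GFP) deteriorate with the quotient $\Delta/\delta$ of the largest and smallest values of the denominators. We show that this quotient measures how sequential the problem itself can be. For any fixed $K>1$ and $\gamma>0$, evaluating a Boolean circuit of size $s$ and depth $T$ reduces, in polylogarithmic space, to approximating within the factor $K$ a linear GFP on a cube, of size $s^{O(\log s)}$ and with $\Delta/\delta=O((T\log s)^{1+\gamma})$. Conversely, if the numerators also lie in $[\delta,\Delta]$, a known regularization solves such programs in depth $\Delta/\delta$, up to polylogarithmic factors. Consider parallel algorithms with quasi-polynomial work whose time depends polylogarithmically on the input length. It follows that the best exponent of $\Delta/\delta$ in their running time is exactly one, unless such algorithms can evaluate all circuits of depth $T$ in time $T^b$ for every $b>0$. We also prove that $N\times N$ ratio games with entries in $\{1,\dots,N\}$ cannot be approximated within the factor $2^{(\log N)^{1-\gamma}}$ in polylogarithmic space, unless every polynomial-time problem can be solved in polylogarithmic space.

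**Key words.** minimax fractional programs, dual methods, parallel complexity, width independence, ratio games, interactive proofs

**AMS subject classifications.** 90C32, 90C60, 90C47, 68Q17, 68W10

**1. Introduction.** We study the cost of approximately solving the generalized fractional program (GFP)

$$(P)\qquad \bar\lambda=\min_{x\in X}\Big\{\lambda(x):=\max_{i\in I}\frac{f_i(x)}{g_i(x)}\Big\},$$

where $I=\{1,\dots,m\}$, the set $X\subset\mathbb R^n$ is a cube or a simplex, and $f_i$ and $g_i$ are affine functions that are positive on $X$. On the simplex, $(P)$ is a ratio game, the problem behind von Neumann's growth model [22].

Let $\delta$ and $\Delta$ be the smallest and largest values of the denominators. Their quotient recurs throughout the analysis of algorithms for $(P)$. The Dinkelbach-type algorithm [6] and its dual counterpart [1] have linear rates bounded by $1-\delta/\Delta$. Boufi and Roubi [4] replace the exact parametric subproblems by cheaper bundle steps. Under a growth condition, and for small proximal parameters, they obtain a rate close to $1-c\delta/\Delta$ with $0<c<1$. These estimates require about $\Delta/\delta$ iterations to halve the error. Bisection avoids this factor, but each of its steps is a whole linear program. We ask whether the factor can be avoided by any method whose iterations are simple.

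There is a good reason to hope so. If $X$ is the simplex and all denominators, or all numerators, are constant, then $(P)$ is a packing or covering program. Luby and Nisan [14] solve these programs within the factor $1+\varepsilon$ in parallel time polynomial in $\varepsilon^{-1}\log(mn)$, whatever the range of the data. Young [23] extends this to mixed packing and covering constraints. For pure packing and covering, the time has been reduced to $\varepsilon^{-1}$ up to logarithmic factors [7].

Existing lower bounds do not determine the role of $\Delta/\delta$. Those in [13, 17] concern methods that see the data through an oracle, and do not cover an algorithm that reads the coefficients and, say, inverts a matrix. Linear programming is hard for the class $\mathsf P$ of polynomial-time problems, even if the objective is only approximated [16, 19] or the data are nonnegative [21]. These reductions need exact feasibility or very high accuracy. If the gates of a circuit are encoded by inequalities that may each be violated by a constant factor, the errors grow exponentially with the depth, and $\Delta/\delta$ must grow likewise. This leaves room for an algorithm with $\log(\Delta/\delta)$ iterations.

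In this work we encode a circuit of size $s$ and depth $T$ in a GFP on the cube with $\Delta/\delta=O((T\log s)^{1+\gamma})$. The output of the circuit changes $\bar\lambda$ by more than any prescribed constant factor. A method with $(\Delta/\delta)^{0.99}$ parallelizable iterations, up to polylogarithmic factors in the input length, would therefore speed up every computation, and by an arbitrary power. In particular, it would solve every problem in $\mathsf P$ in space $N^\gamma$ on inputs of length $N$, for every $\gamma>0$. Under the assumption that no such general speedup exists, which we show to be necessary, the exponent one is optimal for both $\Delta/\delta$ and $1/\varepsilon$. For ratio games we show that no analogue of the Luby–Nisan theorem holds, even for very large approximation factors, unless $\mathsf P$ is contained in polylogarithmic space.

The algebraic part of the construction is not new. It is the sum-check protocol [15], applied to circuits as by Goldwasser, Kalai, and Rothblum [10]. The closest earlier work is that of Fortnow and Lund [9] on public-coin proofs with small space, of Feige and Kilian [8] on values of games, and of Kalai, Raz, and Regev [11] on linear optimization over a fixed polyhedron. What we add is a system that tolerates a constant factor in every inequality, while $\Delta/\delta$ stays nearly linear in the depth. It has one variable for each pair of states of the protocol, and uses recursive subdivision of a long computation, as in Savitch's theorem and in [8]. Proving an exponent optimal relative to a general speedup follows the idea of Condon's strict $\mathsf P$-completeness [5].

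Our programs have quasi-polynomial size. We therefore do not prove $\mathsf P$-completeness under logarithmic-space reductions. Nor do we restrict iteration bounds that are polynomial in the dimension, such as those of interior point methods.

Section 2 fixes the model of computation and gives the upper bound. The simulation is built in subsections 3.1 and 3.2. Its consequences for the cube and for the simplex are drawn in subsections 3.3 and 3.4.

**2. Parallel time and an upper bound.** All data are rational and given explicitly. Until subsection 3.4 we work in the following setting.

*Assumption* 2.1. We have $X=[0,1]^n$. The smallest and largest values taken on $X$ by the affine functions $f_i$ and $g_i$, $i\in I$, are $\delta>0$ and $\Delta$.

In [4], the numbers $\delta$ and $\Delta$ refer to the denominators only. The two definitions will agree on the programs of subsection 3.2.

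Let $\Sigma$ be the unit simplex of $\mathbb R^m$. For $\alpha\in\Sigma$, the dual function of [1, 4] and its parametric form are

$$d(\alpha)=\min_{x\in X}\frac{\alpha^\top f(x)}{\alpha^\top g(x)},\qquad \mathcal G(\alpha,\lambda)=\min_{x\in X}\alpha^\top[f(x)-\lambda g(x)].$$

We have $d(\alpha)\le\bar\lambda$, and $d(\alpha)>\lambda$ if and only if $\mathcal G(\alpha,\lambda)>0$. The minimum of an affine function on the cube is its constant term plus its negative coefficients, so $\mathcal G$ is easy to evaluate.

DEFINITION 2.2. *Consider a problem whose inputs have length $N$ and contain a positive integer parameter $R$, written in unary. It is solvable in parallel time $R^a$ if it is solved by Boolean circuits of fan-in two, one for each pair $(N,R)$, which have*

$$\text{size}\ \ 2^{(\log N)^{O(1)}}\qquad\text{and}\qquad\text{depth}\ \ R^a(\log N)^{O(1)},$$

*and can be generated in space $(\log N)^{O(1)}$. A map is called fast if this holds with $a=0$.*

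We use some standard facts [3, 12]. A map is fast if and only if it is computable in polylogarithmic space, and a composition of two fast maps is fast. Parallel time $R^a$ implies space $R^a(\log N)^{O(1)}$. Sorting, iterated sums and products, division, and the solution of linear systems are fast. So is the exponential of a polynomially bounded number, to polynomially many bits.

To approximate $\bar\lambda$ *within the factor* $K$ means to return a number in $[\bar\lambda,K\bar\lambda]$.

The upper bound is essentially due to Sherman [20], whose regularizer we use. We include a proof because we need the result with rounding errors. After scaling, the parametric problem of $(P)$ takes the form

$$(2.1)\qquad \min_{\xi\in[-1,1]^n}\ \max_{i\in I}\,(b+C\xi)_i,\qquad\text{where }\sum_j|C_{ij}|\le1\text{ for all }i.$$

We delete the zero columns of $C$. We may assume that $b\in[-2,0]^m$: once $\max_i b_i$ has been subtracted, raising the entries below $-2$ to $-2$ does not change the objective. Let $\Pi$ be the projection of $\mathbb R$ onto $[-1,1]$.

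---

**Algorithm 2.1** Approximate solution of the parametric problem.

0. Given an integer $R\ge1$, set $\theta=1/(24R)$, $\ell=8R(1+18\lceil\log_2 m\rceil)$, $U_0=0\in\mathbb R^n$, $V_0=0\in\mathbb R^m$, and $k=1$.
1. For $\xi\in[-1,1]^n$, define $\alpha(\xi)\in\Sigma$ and $\Gamma(\xi)\in[-1,1]^n$ by
$$\alpha_i(\xi)\propto\exp\frac{(V_{k-1}+b+C\xi)_i-\sum_j|C_{ij}|\xi_j^2}{18},\qquad \Gamma_j(\xi)=\Pi\Big(-\frac{(U_{k-1}+C^\top\alpha(\xi))_j}{2\sum_i\alpha_i(\xi)|C_{ij}|}\Big).$$
Let $\xi^*$ be the fixed point of $\Gamma$, and let $\alpha^*=\alpha(\xi^*)$. Compute $(\xi^k,\alpha^k)\in[-1,1]^n\times\Sigma$ such that $\|\xi^k-\xi^*\|_\infty+\|\alpha^k-\alpha^*\|_1\le\theta$.
2. Set $U_k=U_{k-1}+C^\top\alpha^k$ and $V_k=V_{k-1}+b+C\xi^k$. If $k=\ell$, return the average $\bar\xi$ of $\xi^1,\dots,\xi^\ell$. Otherwise repeat step 1 with $k+1$.

---

LEMMA 2.3. *Algorithm 2.1 solves (2.1) with additive error at most $1/(4R)$ in parallel time $R$.*

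*Proof.* Move $\xi$ along a segment at unit speed in the maximum norm. The exponents in step 1 then have speed at most $1/6$, so each $\ln\alpha_i$ has speed at most $1/3$. The argument $y$ of $\Pi$ has speed at most $(1/2+|y|)/3$, which is at most $1/2$ when $|y|\le1$. Hence $\Gamma$ is a contraction with constant $1/2$.

Step 1 therefore needs $O(\log(1/\theta))$ evaluations of $\Gamma$, each with error at most $\theta/10$. The exponents are $O(\ell)$ in absolute value, so polynomially many bits suffice and each evaluation is fast. Rounding $(\xi^k,\alpha^k)$ to a fixed dyadic grid keeps all bit lengths polynomial. This proves the time bound.

On $[-1,1]^n\times\Sigma$, put

$$\Psi_{U,V}(\xi,\alpha)=\sum_{i,j}\alpha_i|C_{ij}|\xi_j^2+18\sum_i\alpha_i\ln\alpha_i+U^\top\xi-V^\top\alpha,$$

and let $\mu_k=\min\Psi_{U_k,V_k}$. At step $k$, let $U^*=U_{k-1}+C^\top\alpha^*$ and $V^*=V_{k-1}+b+C\xi^*$. The pair $(\xi^*,\alpha^*)$ minimizes $\Psi_{U^*,V^*}$ in each argument separately. Only one pair has this property, since alternating minimization is a contraction by the same estimate as above. So it is the global minimizer. As $|\Psi_{U_k,V_k}-\Psi_{U^*,V^*}|\le\theta$, we obtain

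$$\mu_k\ge\Psi_{U_{k-1},V_{k-1}}(\xi^*,\alpha^*)-b^\top\alpha^*-\theta\ge\mu_{k-1}-b^\top\alpha^k-3\theta.$$

Let $\bar\alpha$ be the average of the $\alpha^k$. Summing over $k$ and using $\mu_0\ge-18\ln m$ gives, for all $(\xi,\alpha)$,

$$1+\ell\,\bar\alpha^\top C\xi-\ell\,\alpha^\top(b+C\bar\xi)\ge\mu_\ell\ge-18\ln m-\ell\,b^\top\bar\alpha-3\ell\theta.$$

Thus $\alpha^\top(b+C\bar\xi)\le\bar\alpha^\top(b+C\xi)+1/(4R)$. It remains to maximize over $\alpha$ and to take $\xi$ optimal in (2.1). $\square$

PROPOSITION 2.4. *Let Assumption 2.1 hold, let $0<\varepsilon\le1$, and let $R\ge(\Delta-\delta)/(\varepsilon\delta)$ be a positive integer. A point $x\in X$ with $\lambda(x)\le(1+\varepsilon)\bar\lambda$ can be computed in parallel time $R$.*

*Proof.* We may assume that $\Delta>\delta$. Cover $[\delta/\Delta,\Delta/\delta]$ by a grid of step $\varepsilon\delta/(3\Delta)$. It has $O(R^2)$ points. For each grid point $\lambda$, the functions

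$$\frac{f_i-\lambda g_i}{\max\{1,\lambda\}(\Delta-\delta)}$$

vary by at most $2$ on $X$, so they have the form (2.1) in the variables $\xi_j=2x_j-1$. Apply Lemma 2.3 to all grid points in parallel, and keep the point $x$ with the least $\lambda(x)$.

Some grid point satisfies $\bar\lambda\le\lambda\le(1+\varepsilon/3)\bar\lambda$. Its parametric problem has a nonpositive value, so the corresponding $x$ satisfies

$$f_i(x)-\lambda g_i(x)\le\frac\varepsilon4\max\{\delta,\lambda\delta\}\le\frac\varepsilon4\max\{f_i(x),\lambda g_i(x)\}\quad\text{for all }i.$$

Hence $\lambda(x)\le\lambda/(1-\varepsilon/4)\le(1+\varepsilon/3)^2\bar\lambda\le(1+\varepsilon)\bar\lambda$. $\square$

**3. Simulation of circuits by fractional programs.** An instance of the *circuit value problem* consists of a Boolean circuit of fan-in at most two with $s\ge4$ nodes, its input bits, and a bound $T\le s$ on the number of nodes of any path. The task is to find the output bit, and the parameter is $T$. Updating all nodes simultaneously $T$ times solves it in parallel time $T$.

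**3.1. Claims and moves.** We first recall the protocol of [10, 15] in the form we need. Put $\nu=\lceil\log_2s\rceil\ge2$ and label the nodes by $\{0,1\}^\nu$, adding dummy nodes if necessary. Each node $z$ has two predecessors $z',z''$ and a truth table $\varphi_z$. Input and dummy nodes are given constant tables and arbitrary predecessors. Define

$$w_0(z)=0,\qquad w_t(z)=\varphi_z\big(w_{t-1}(z'),w_{t-1}(z'')\big).$$

The output bit is $w_T(z^*)$, where $z^*$ is the output node.

Let $\mathbb F$ be a field with $q>\nu$ elements. A function on a Boolean cube has a unique extension to a multilinear polynomial over $\mathbb F$. Let $W_t$ be the extension of $w_t$. Let $\Phi(z,y,y',\beta,\beta')$ be the extension of the function on $\{0,1\}^{3\nu+2}$ that equals $\varphi_z(\beta,\beta')$ if $(y,y')=(z',z'')$, and $0$ otherwise. For $t\ge1$ and $z\in\mathbb F^\nu$, the polynomial

$$H_{t,z}(y,y')=\Phi\big(z,y,y',W_{t-1}(y),W_{t-1}(y')\big)$$

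has degree at most two in each of its $2\nu$ variables. Moreover,

$$(3.1)\qquad W_t(z)=\sum_{(y,y')\in\{0,1\}^{2\nu}}H_{t,z}(y,y'),$$

because both sides are multilinear in $z$ and agree for Boolean $z$.

A *nonterminal query* is a triple $Q=(t,z,\rho)$ with $1\le t\le T$, $z\in\mathbb F^\nu$, and $\rho\in\mathbb F^j$ for some $0\le j\le2\nu$. Its value is

$$\operatorname{val}(Q)=\sum_{\rho'\in\{0,1\}^{2\nu-j}}H_{t,z}(\rho,\rho').$$

A *terminal query* is a triple $(0,z,\emptyset)$, and its value is $0$. By (3.1), $\operatorname{val}(t,z,\emptyset)=W_t(z)$ for every $t\ge0$.

For a nonterminal $Q$, an element $r\in\mathbb F$, and a univariate polynomial $\pi$, define a query $Q[r]$ and an element $\chi_Q(\pi)\in\mathbb F$ as follows.

- If $j<2\nu$, then $Q[r]=(t,z,(\rho,r))$ and $\chi_Q(\pi)=\pi(0)+\pi(1)$.
- If $j=2\nu$ and $\rho=(y,y')$, then $Q[r]=(t-1,(1-r)y+ry',\emptyset)$ and $\chi_Q(\pi)=\Phi(z,y,y',\pi(0),\pi(1))$.

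DEFINITION 3.1. *A claim is a pair $c=(Q,\zeta)$ with $\zeta\in\mathbb F$. It is true if $\zeta=\operatorname{val}(Q)$, and terminal if $Q$ is terminal. A move from a nonterminal claim is a polynomial $\pi$ of degree at most $\nu$ with $\chi_Q(\pi)=\zeta$. The successors of this move are the claims $c[\pi,r]=(Q[r],\pi(r))$, $r\in\mathbb F$.*

The claim $c^*=((T,z^*,\emptyset),1)$ is true exactly when the circuit outputs $1$. Every sequence of successors starting from $c^*$ becomes terminal after exactly

$$L=T(2\nu+1)$$

steps.

LEMMA 3.2. *Let $c$ be a nonterminal claim.*

1. *If $c$ is true, it has a move all of whose successors are true.*
2. *If $c$ is false and $\pi$ is any move from $c$, then $c[\pi,r]$ is true for at most $\nu$ elements $r$.*

*Proof.* Write $c=(Q,\zeta)$ and $\pi_Q(r)=\operatorname{val}(Q[r])$. If $j<2\nu$, this is a polynomial of degree at most two. If $j=2\nu$, it is the restriction of $W_{t-1}$ to a line, and has degree at most $\nu$. In both cases the definitions give $\chi_Q(\pi_Q)=\operatorname{val}(Q)$.

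If $c$ is true, $\pi_Q$ is the required move. If $c$ is false, every move differs from $\pi_Q$, and so agrees with it at no more than $\nu$ points. $\square$

**3.2. Construction of the fractional program.** With one variable for each claim, Lemma 3.2 leads to the linear program of a Markov decision process. A factor $K$ lost in each of its inequalities would accumulate to $K^L$. We use instead a variable $x(c,c')$ whose intended meaning is that $c$ is false and $c'$ is true. These variables obey a triangle inequality, so a sequence of length $L$ can be treated with logarithmically many nested inequalities.

---

**Algorithm 3.1** Construction of the program.

0. Given the circuit, a rational $\varepsilon>0$, and an integer $k\ge2$, set
$$K=1+\varepsilon,\qquad p=\lceil\log_kL\rceil,\qquad M=\lceil K^{p+1}L\rceil,\qquad\sigma=\frac1{4\varepsilon M}.$$
Let $q$ be the least prime greater than $2K\nu M$.
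1. Introduce a variable $x(c,c')\in[0,1]$ for every ordered pair of claims.
2. Form the following pairs $(u_i,v_i)$ of affine functions.

   (R1) For every terminal claim $c=(Q,0)$,
   $$u_i=1,\qquad v_i=x(c^*,c).$$
   (R2) For every sequence of claims $c_0,\dots,c_j$ with $2\le j\le k$,
   $$u_i=x(c_0,c_j),\qquad v_i=\sum_{t=1}^jx(c_{t-1},c_t).$$
   (R3) For every nonterminal claim $c$ and every move $\pi$ from $c$,
   $$u_i=\frac1q\sum_{r\in\mathbb F}x(c,c[\pi,r]),\qquad v_i=\frac\nu q.$$
3. Return $(P)$ with $f_i=u_i+\sigma$ and $g_i=v_i+\sigma$.

---

The construction never needs to know whether a nonterminal claim is true. The next two lemmas treat the two possible outputs of the circuit.

LEMMA 3.3. *If the circuit outputs $0$, there is $\bar x\in\{0,1\}^n$ with $u_i(\bar x)\le v_i(\bar x)$ for all $i\in I$.*

*Proof.* Put $\bar x(c,c')=1$ if $c$ is false and $c'$ is true, and $\bar x(c,c')=0$ otherwise.

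In (R1), the claim $c^*$ is false and $c$ is true, so $v_i=1$. In (R2), a sequence that begins with a false claim and ends with a true one contains a false claim followed by a true one. In (R3), we have $u_i=0$ if $c$ is true, and $u_i\le\nu/q$ by Lemma 3.2 if $c$ is false. $\square$

LEMMA 3.4. *If the circuit outputs $1$, no $x\in\mathbb R^n_+$ satisfies*

$$(3.2)\qquad u_i(x)\le Kv_i(x)+\varepsilon\sigma\quad\text{for all }i\in I.$$

*Proof.* Suppose that $x\ge0$ satisfies (3.2), and write $\tilde x(c,c')=x(c,c')+\varepsilon\sigma$. We first show, by induction on $h\ge0$, that every sequence of claims $c_0,\dots,c_j$ with $1\le j\le k^h$ satisfies

$$(3.3)\qquad\tilde x(c_0,c_j)\le K^h\sum_{t=1}^j\tilde x(c_{t-1},c_t).$$

This is clear if $j=1$. If $j\ge2$, put $e=\min\{j,k\}$ and choose $0=j_0<\dots<j_e=j$ with consecutive differences at most $k^{h-1}$. Inequality (3.2) for (R2), together with $e\ge2$ and $K\ge1$, gives

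$$\tilde x(c_0,c_j)\le K\sum_{l=1}^ex(c_{j_{l-1}},c_{j_l})+2\varepsilon\sigma\le K\sum_{l=1}^e\tilde x(c_{j_{l-1}},c_{j_l}).$$

Applying the induction hypothesis to each term proves (3.3).

For every true nonterminal claim, fix a move as in point 1 of Lemma 3.2. Start from the true claim $c_0=c^*$. Obtain $c_t$ from $c_{t-1}$ by the fixed move and an independent, uniformly distributed $r\in\mathbb F$. All the claims $c_0,\dots,c_L$ are true, so $c_L$ is one of the terminal claims in (R1). For every outcome, (3.2) for (R1) and (3.3) yield

$$(3.4)\qquad1\le K\tilde x(c_0,c_L)\le K^{p+1}\sum_{t=1}^L\tilde x(c_{t-1},c_t).$$

The conditional expectation of $x(c_{t-1},c_t)$ given $c_{t-1}$ is one of the functions $u_i(x)$ in (R3). Hence (3.2) gives

$$\mathbb E\,\tilde x(c_{t-1},c_t)\le\frac{K\nu}q+2\varepsilon\sigma<\frac1{2M}+\frac1{2M}=\frac1M.$$

Taking expectations in (3.4), we get $1<K^{p+1}L/M\le1$, a contradiction. $\square$

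We can now state the simulation theorem. It uses no complexity assumption.

THEOREM 3.5. *The program returned by Algorithm 3.1 has the following properties.*

1. *If the circuit outputs $0$, then $\bar\lambda\le1$. If it outputs $1$, then $\bar\lambda>K$.*
2. *All coefficients are nonnegative, Assumption 2.1 holds, both $\delta$ and $\Delta$ are attained by denominators, and*
$$\frac\Delta\delta=1+4k\varepsilon M\le1+8k\varepsilon K^2L^{1+\log_kK}.$$
3. *There are $q^{O(k\nu)}$ variables and ratios. The data can be written down using working space polynomial in $k\nu\log q$ and in the bit length of $\varepsilon$.*

*In particular, for fixed rational $K>1$ and fixed $\gamma>0$, a suitable constant $k$ gives a fast reduction with size $s^{O(\log s)}$ and $\Delta/\delta=O((T\log s)^{1+\gamma})$.*

*Proof.* 1. The first assertion follows from Lemma 3.3. The inequality $\lambda(x)\le K$ is equivalent to (3.2), and the minimum in $(P)$ is attained. So Lemma 3.4 gives the second assertion.

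2\. On the cube we have $0\le u_i\le1$ and $0\le v_i\le k$, and the functions $v_i$ in (R2) with $j=k$ attain both bounds. Thus $\delta=\sigma$ and $\Delta=k+\sigma$, which gives the equality. The inequality follows from $M\le2K^{p+1}L$ and $K^p\le KL^{\log_kK}$.

3\. Since $q>L$, there are at most $(L+1)q^{3\nu+1}\le q^{3\nu+2}$ claims, each with at most $q^{\nu+1}$ moves. This gives the count. To list the ratios, we enumerate tuples of claims and polynomials and test whether $\chi_Q(\pi)=\zeta$. The test needs at most one value of $\Phi$. That value is a sum of at most $4\cdot2^\nu$ products of $3\nu+2$ field elements, which can be accumulated one term at a time. The prime $q$ is found by trial division. All this fits in the stated space.

For the last statement, take $k\ge K^{1/\gamma}$. Then $\log q=O(\log L)=O(\log s)$. $\square$

**3.3. Optimality of the factor Δ/δ.** Lower bounds follow from the hypothesis that some computations need polynomially many sequential steps.

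*Assumption* 3.6. There is $b>0$ such that the circuit value problem is not solvable in parallel time $T^b$.

If this fails, every problem in $\mathsf P$ can be solved in space $N^\gamma$ for every $\gamma>0$. Indeed, such a problem has uniform circuits of polynomial size, and we may take $b$ as small as we wish. Hypotheses of the same kind underlie time-lock puzzles [2]. Although Assumption 3.6 only asks for some positive exponent, it forces the exponent one.

LEMMA 3.7. *Under Assumption 3.6, the circuit value problem is not solvable in parallel time $T^a$ for any $a<1$.*

*Proof.* Suppose it is solvable in parallel time $T^a$, with $0<a<1$ rational, and also in parallel time $T^b$. For an instance of length $N$, take the circuit of the first algorithm and fix its inputs to the bits of the instance. This fast map produces a new instance with the same output bit. Its length is $2^{(\log N)^{O(1)}}$ and its depth bound is $T^a(\log N)^{O(1)}$. The second algorithm solves it with size $2^{(\log N)^{O(1)}}$ and depth $T^{ab}(\log N)^{O(1)}$.

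By induction, the problem is solvable in parallel time $T^{a^j}$ for every fixed $j$. This contradicts Assumption 3.6. $\square$

THEOREM 3.8. *Consider programs satisfying Assumption 2.1. If Assumption 3.6 holds, then the following statements are true for every $a<1$.*

1. *For no constant $K>1$ can $\bar\lambda$ be approximated within the factor $K$ in parallel time $R^a$ on the programs with $\Delta/\delta\le R$.*
2. *The value $\bar\lambda$ cannot be approximated within the factor $1+1/R$ in parallel time $R^a$, even on the programs with $\Delta/\delta\le2$.*

*Both tasks are solvable in parallel time $R$. If Assumption 3.6 fails, both are solvable in parallel time $R^a$ for every $a>0$.*

*Proof.* We may assume that $a>0$.

1\. Suppose that such an algorithm exists. Increase $K$ to a rational number and choose $\gamma>0$ with $a(1+\gamma)<1$. Apply the algorithm to the program of Theorem 3.5, with $R=O((T\log s)^{1+\gamma})$. It returns a number at most $K$ exactly when the circuit outputs $0$. The logarithm of the length of the program is $O(\log^2s)$. So the circuit value problem is solvable in parallel time $T^{a(1+\gamma)}$, contrary to Lemma 3.7.

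2\. Run Algorithm 3.1 with $k=2$ and $\varepsilon=1/R$, where $R=16L$. Since $p+1\le L$, we have $K^{p+1}<2$ and $M\le2L$. Hence $\Delta/\delta=1+8\varepsilon M\le2$, and the reduction is again fast. An algorithm as in point 2 would solve the circuit value problem in parallel time $T^a$, contrary to Lemma 3.7.

The bound $R$ for both tasks follows from Proposition 2.4. If Assumption 3.6 fails, then for every $a>0$ each output bit of the circuits given by that proposition can be evaluated in parallel time $R^a$. $\square$

For iterative methods, primal or dual, the conclusion takes the following form.

COROLLARY 3.9. *Let Assumption 3.6 hold, and fix $K>1$ and $a<1$. Consider a method whose initialization and iterations are fast, and which stores $2^{(\log N)^{O(1)}}$ bits on inputs of length $N$. It cannot, on every program satisfying Assumption 2.1, produce within $(\Delta/\delta)^a(\log N)^{O(1)}$ iterations either a point $x\in X$ with $\lambda(x)\le K\bar\lambda$ or a point $\alpha\in\Sigma$ with $d(\alpha)\ge\bar\lambda/K$.*

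*Proof.* We may take $K$ rational. Connect the circuits of the successive iterations in series and apply them to the program of Theorem 3.5. The simulated circuit outputs $1$ if and only if $\lambda(x)>K$ in the primal case, and if and only if $\mathcal G(\alpha,1)>0$ in the dual case. Both tests are fast. We conclude as in point 1 of Theorem 3.8. $\square$

*Remark* 3.10. One iteration in Corollary 3.9 may evaluate $\mathcal G$ and its subgradients at polynomially many points, project onto the simplex, rescale the data, and solve linear systems. For a bundle method, null steps count as iterations. The exact solution of a general linear program is not known to be fast, so the corollary does not conflict with bisection or with superlinear Dinkelbach-type algorithms.

**3.4. Ratio games.** We turn to the simplex. For $N\times N$ matrices $A$ and $B$ with entries in $\{1,\dots,N\}$, let

$$\bar\lambda(A,B)=\min_{x\ge0,\ \sum_jx_j=1}\ \max_i\frac{(Ax)_i}{(Bx)_i}.$$

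Here $\Delta/\delta\le N$, and approximation within the factor $N^2$ is trivial.

THEOREM 3.11.

1. *If, for some $\gamma>0$, the value $\bar\lambda(A,B)$ can be approximated within the factor $2^{(\log N)^{1-\gamma}}$ in polylogarithmic space, then every problem in $\mathsf P$ can be solved in polylogarithmic space.*
2. *If it can be approximated within some constant factor in space $2^{o(\sqrt{\log N})}$, then every problem in $\mathsf P$ can be solved in subpolynomial space.*

*Proof.* Run Algorithm 3.1 with $k=2$, $T=s$, and an integer $K\ge2$. Add a variable $x_0$, and let $e=x_0+x_1+\dots+x_n$. Multiply the constant terms of $u_i$ and $v_i$ by $x_0$ to obtain linear forms $\hat u_i$ and $\hat v_i$. Add the pair $\hat u_0=e/(n+1)$, $\hat v_0=x_0$. On the simplex $e=1$, consider the ratios

$$(3.5)\qquad\frac{\hat u_i+\hat\sigma e}{\hat v_i+\hat\sigma e},\quad i\in I\cup\{0\},\qquad\text{where }\hat\sigma=\frac\sigma{2K(n+1)}.$$

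If the circuit outputs $0$, normalize the point $(1,\bar x)$ given by Lemma 3.3. All the ratios are at most $1$ there.

Suppose next that all the ratios are at most $K$ at some point $(x_0,x)$ of the simplex. The ratio of index $0$ gives $1/(n+1)\le Kx_0+\varepsilon\hat\sigma$. Since $\varepsilon\sigma\le1$, it follows that $x_0\ge1/(2K(n+1))$, that is, $\hat\sigma/x_0\le\sigma$. The other ratios then show that $x/x_0$ satisfies (3.2). By Lemma 3.4, the circuit outputs $0$. The value of the game is thus at most $1$ or greater than $K$, according to the output.

Multiply the numerators and denominators in (3.5) by $q/\hat\sigma=8qK(n+1)\varepsilon M$. Their coefficients become positive integers, at most $3q/\hat\sigma=q^{O(\nu)}$. Repeating rows and columns does not change the value. We therefore obtain $N\times N$ matrices with entries in $\{1,\dots,N\}$ and

$$\log N=O(\nu\log q)=O(\nu^2\log K).$$

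Here we used $p=O(\nu)$. The entries can be recomputed on demand in space polynomial in $\nu\log K$.

For point 1, choose an integer $j\ge1$ with $j>(1-\gamma)(j+2)$, and take $K=2^{\nu^j}$. Then $\log N=O(\nu^{j+2})$, and $2^{(\log N)^{1-\gamma}}\le K$ for all large $s$. The assumed algorithm thus solves the circuit value problem in polylogarithmic space.

For point 2, take for $K$ a constant at least as large as the approximation factor. Then $\sqrt{\log N}=O(\log s)$, and the space used is $s^{o(1)}$.

Both conclusions follow, since every problem in $\mathsf P$ reduces to the circuit value problem in logarithmic space. $\square$

**4. Conclusions.** Constant-factor approximation of linear GFPs on the cube, with numerators and denominators in $[\delta,\Delta]$, and evaluation of circuits of depth about $\Delta/\delta$ simulate each other. The simulations lose a quasi-polynomial amount in size, and an arbitrarily small power and polylogarithmic factors in depth. Under Assumption 3.6, the exponent of $\Delta/\delta$ found in the classical rates therefore cannot be lowered by any method with parallelizable iterations and polylogarithmic dependence on the input length. This holds although the dual function is trivial to evaluate on these programs. The width-independent parallel algorithms for packing and covering also do not extend to ratio games, unless $\mathsf P$ is contained in polylogarithmic space.

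Two questions remain. We do not know whether the size $s^{O(\log s)}$ can be made polynomial, which would give $\mathsf P$-completeness in the usual sense. On the simplex, our conditional bound excludes a polylogarithmic dependence on $\Delta/\delta$, but does not identify the best exponent.
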